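# Sharp Stability Thresholds for Statistical Arbitrage with Multiple Co-Integrated Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power-utility trading of $d$ stocks that are co-integrated with $m$ untraded factors, with or without a market-neutral constraint. For negative utility exponent $\gamma$, Li and Papanicolaou gave sufficient conditions for long-term stability of the Hamilton-Jacobi-Bellman (HJB) solution. We find two sharp thresholds in their model. First, the solution is stable for $\gamma<\gamma_+$ and explodes for $\gamma_+<\gamma<1$, where $\gamma_+\in(0,1]$ is given by the spectral density of returns. No rank condition is needed, and stability persists at $\gamma=\gamma_+<1$ if the spreads have a non-singular stationary covariance. Second, for $d>m$ and $\gamma<0$, there is a model in which the steady-state portfolio earns the optimal growth rate if and only if
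$$\gamma>-\tan^2\Big(\frac{\pi d}{3d-m}\Big).$$
Strictly below this value, that portfolio has expected utility $-\infty$ at all long horizons, whatever the parameters. For fifteen stocks and six factors the threshold is about $-6.95$.

**AMS Subject Codes:** 91G10, 93E20, 15A24.

## 1 Introduction

A statistical arbitrage trader buys stocks that have fallen behind a set of factors, sells stocks that have run ahead, and waits for the gaps to close. These gaps are called spreads. Over a long horizon the trader faces two questions. The first is whether the optimisation has a finite growth rate. The second is whether this rate is earned by a rule that looks only at the current spreads.

We answer both questions in the model of Li and Papanicolaou (2019), which builds on Avellaneda and Lee (2010). There are $d$ stocks and $m$ untraded factors, the spreads form an Ornstein-Uhlenbeck (OU) process, and utility is $w^\gamma/\gamma$. The HJB equation reduces to a matrix Riccati equation and two further ordinary differential equations (ODEs). Li and Papanicolaou's main result is that for $\gamma<0$ this system settles down as the horizon grows, giving a constant growth rate. Under market neutrality they also impose a rank condition on the factor loadings and mean-reversion speeds. They then backtest the limiting, or steady-state, portfolio.

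Our first contribution, Theorem 2.1, replaces these sufficient conditions with a threshold $\gamma_+\in(0,1]$. The system is stable below $\gamma_+$ and explodes above it, for both portfolios and with no rank condition. The critical value is also stable when the spreads have a non-singular stationary covariance.

Our second and main contribution, Theorem 3.1, concerns the steady-state portfolio itself. Suppose that $d>m$, and let
$$\gamma_-(d,m)=-\tan^2\Big(\frac{\pi d}{3d-m}\Big).\tag{1.1}$$
For $\gamma\le\gamma_-$ the steady-state portfolio misses the optimal growth rate in every model. If the stationary covariance is non-singular, so does every other portfolio that is a fixed function of the spreads. For $\gamma_-<\gamma<0$ there are models in which the steady-state portfolio earns the optimal rate, so (1.1) is sharp for every $d>m$. The backtests of Li and Papanicolaou use six factors, up to fifteen stocks, and $\gamma=-70$ or $-100$. These values lie below $\gamma_-$ whenever at least eight stocks are held.

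### 1.1 Overview of Related Work

Explosion of the value function for $\gamma>0$ goes back to Kim and Omberg (1996). The critical exponent for one co-integrated pair is found in Angoshtari (2016). Boguslavskaya, Boguslavsky and Muravey (2020) derive the Riccati equation for several traded OU spreads and solve special cases. General linear factor models are studied in Fleming and Sheu (2002) and Kuroda and Nagai (2002). The tools behind Theorem 2.1 are classical. For $\gamma<0$ we replace the observability hypothesis of Wonham (1968) with the usual detectability argument. For $\gamma>0$ we use the frequency-domain method of Willems (1971).

The failure of a steady-state portfolio was discovered by Fleming and Sheu (1999) for one stock with an OU log-price, where the threshold is $-3$. Guasoni and Robertson (2012) give a sufficient condition for long-run optimality in general diffusion models, and exact conditions in examples with one state variable. Our Lemma 2.2 is a form of their Theorem 7, and Proposition 3.1 applies it to a Gaussian state. Such criteria must be checked model by model after solving the Riccati equation. To our knowledge, a sharp threshold over all multivariate models is new. Formula (1.1) gives $-3$ when $m=0$.

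The proof borrows ideas from model reduction. The relevant eigenvalues are squared Hankel singular values, and Lemma 3.1 is a zero-frequency version of balanced truncation for normalised factors; see Glover (1984) and Meyer (1990). Adding the arcsines of such values is familiar from the $\nu$-gap metric of Vinnicombe (2001). Our extremal models combine the scaling argument of Fisher and Fuller (1958) with interlacing sequences like those used to build tight frames in Cahill et al. (2013).

### 1.2 Structure of This Article

Section 2 sets up the model, solves the HJB equation and finds $\gamma_+$. Section 3.1 reduces the performance of the steady-state portfolio to one eigenvalue. Section 3.2 bounds this eigenvalue, Section 3.3 constructs extremal models, Section 3.4 deduces the threshold $\gamma_-$, and Section 3.5 gives numerical examples. Section 4 concludes.

## 2 Model and Optimisations

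This section treats the unconstrained and market-neutral problems together. Throughout, $\gamma<1$, $\gamma\ne0$, and $q=\gamma/(1-\gamma)>-1$. Inequalities between symmetric or Hermitian matrices are in the sense of quadratic forms.

### 2.1 Co-Integrated Stocks and Portfolio Constraints

Let $B$ be a standard Brownian motion in $\mathbb R^{d+m}$, where $d\ge1$ and $m\ge0$. The factors, stocks and spreads satisfy
$$\frac{dF^j_t}{F^j_t}=\eta^jdt+(\Psi_0dB_t)^j,\qquad \frac{dS^i_t}{S^i_t}=(r+\mu^i-\delta^iZ^i_t)dt+(\Psi_1dB_t)^i,\qquad dZ_t=-\delta Z_tdt+\Psi dB_t .$$
Here $r\ge0$, and the matrices $\delta=\operatorname{diag}(\delta^1,\dots,\delta^d)$, $\Sigma_0=\Psi_0\Psi_0^\top$ and $\Sigma_1=\Psi_1\Psi_1^\top$ are positive definite. The loadings are $\beta=\Psi_1\Psi_0^\top\Sigma_0^{-1}$, and $\Psi=\Psi_1-\beta\Psi_0$. We measure the spreads from their stationary mean $\theta$. To recover the notation of Li and Papanicolaou, replace $z$ by $z-\theta$ and $\mu$ by $\mu-\delta\theta$.

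Since $\Psi\Psi_0^\top=0$, we have
$$\Sigma:=\Psi\Psi^\top=\Psi_1\Psi^\top=\Sigma_1-\beta\Sigma_0\beta^\top,\tag{2.1}$$
so their matrices $\Sigma_2$ and $\Sigma_3$ both equal $\Sigma$. Conversely, any $\Sigma\ge0$, $\Sigma_0>0$ and $\beta$ with $\Sigma+\beta\Sigma_0\beta^\top>0$ arise from a model: take $\Psi_0=[0,\ \Sigma_0^{1/2}]$ and $\Psi_1=[\Sigma^{1/2},\ \beta\Sigma_0^{1/2}]$.

**Definition 2.1.** The spreads are *non-degenerate* if their stationary covariance $\int_0^\infty e^{-\delta t}\Sigma e^{-\delta t}dt$ is non-singular. Equivalently, $(\delta,\Psi)$ is controllable.

This holds whenever $\Sigma>0$. We assume it only where stated.

Portfolio weights lie in a subspace $\mathcal P\neq\{0\}$. It is $\mathbb R^d$ in the unconstrained problem and $\ker\beta^\top$ in the market-neutral problem. A progressively measurable $\mathcal P$-valued process $\boldsymbol\pi$ is admissible if its paths are almost surely locally square integrable. Wealth and the value function are given by
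$$\frac{dW_t}{W_t}=\big(r+\boldsymbol\pi_t^\top(\mu-\delta Z_t)\big)dt+\boldsymbol\pi_t^\top\Psi_1dB_t,\qquad u(T,w,z)=\sup_{\boldsymbol\pi}\mathbb E\big[W_T^\gamma/\gamma\big],$$
with $W_0=w>0$ and $Z_0=z$.

Let the rows of $\Gamma$ be a basis of $\mathcal P$ with $\Gamma\Sigma_1\Gamma^\top=I$, and put $K=\Gamma^\top\Gamma$. Then $K\Sigma_1x=x$ for $x\in\mathcal P$, and $0\le\Psi^\top K\Psi\le I$. In the unconstrained problem $K=\Sigma_1^{-1}$. Define
$$G=q\,\Gamma^\top(I+q\Gamma\Sigma\Gamma^\top)^{-1}\Gamma=\gamma\,\Gamma^\top(I-\gamma\Gamma\beta\Sigma_0\beta^\top\Gamma^\top)^{-1}\Gamma .\tag{2.2}$$
This matrix is semi-definite with the sign of $\gamma$, and it equals $\gamma K$ in the market-neutral problem. Direct multiplication gives
$$G(I+q\Sigma K)=qK,\qquad I-\Sigma G=(I+q\Sigma K)^{-1},\qquad I-\Psi^\top G\Psi=(I+q\Psi^\top K\Psi)^{-1}>0.\tag{2.3}$$

### 2.2 Hamilton-Jacobi-Bellman Equation

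Let $\tau$ be the time remaining. With $u=\gamma^{-1}w^\gamma e^{f(\tau,z)}$, the HJB equation is
$$\partial_\tau f=\gamma r+\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+H_\mu(z,\nabla f),\tag{2.4}$$
with initial condition $f(0,\cdot)=0$, where
$$H_\mu(z,p)=-p^\top\delta z+\tfrac12p^\top\Sigma p+\tfrac q2(\mu-\delta z+\Sigma p)^\top K(\mu-\delta z+\Sigma p).$$

**Lemma 2.1.** *Write $y=-\delta z+\Psi v$. Then*
$$H_\mu(z,p)=\max_v\Big\{p^\top y-\tfrac12|v|^2+\tfrac12(\mu+y)^\top G(\mu+y)\Big\}.\tag{2.5}$$
*In particular, $H_\mu(z,p)=H_0(z,p+G\mu)+\frac12\mu^\top G\mu$.*

*Proof.* The expression in braces is strictly concave in $v$ by (2.3). Put $g=\mu-\delta z+\Sigma p$ and $v=\Psi^\top(p+qKg)$. Then $\mu+y=(I+q\Sigma K)g$ and $G(\mu+y)=qKg$, so $v$ is the critical point. Substituting it gives $H_\mu$. Expanding the last term of (2.5) gives the second claim. ∎

For symmetric $X$, define
$$A(X)=(I+q\Sigma K)(\delta-\Sigma X),\qquad D(X)=\Psi^\top\big(X-GA(X)\big).$$
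Then $A(X)=\delta-\Psi D(X)$. When $\mu=0$ and $p=Xz$, the maximiser in (2.5) is $v=D(X)z$, and $y=-A(X)z$. Hence $2H_0(z,Xz)=z^\top\mathcal R(X)z$, where
$$\begin{aligned}\mathcal R(X)&=X\Sigma X-X\delta-\delta X+q(\delta-\Sigma X)^\top K(\delta-\Sigma X)\\&=-XA(X)-A(X)^\top X-D(X)^\top D(X)+A(X)^\top GA(X).\end{aligned}\tag{2.6}$$
The first expression also gives
$$\mathcal R(X_1)-\mathcal R(X_2)=-A(X_1)^\top(X_1-X_2)-(X_1-X_2)A(X_2).\tag{2.7}$$

Insert the ansatz $f=a+b^\top z+\frac12z^\top Xz$ into (2.4), and put $c=b+G\mu$. By Lemma 2.1,
$$\begin{gathered}X'=\mathcal R(X),\qquad c'=-A(X)^\top c,\\ a'=\gamma r+\tfrac12\mu^\top G\mu+\tfrac12\operatorname{tr}(\Sigma X)+\tfrac12c^\top(\Sigma+q\Sigma K\Sigma)c,\end{gathered}\tag{2.8}$$
with $X(0)=0$, $c(0)=G\mu$ and $a(0)=0$. This is the system of Li and Papanicolaou, whose matrix $C$ is $X/2$.

**Lemma 2.2 (Verification).** *Let $f$ solve (2.4) on $[0,T]$ with any initial condition, and be a quadratic polynomial in $z$ with $C^1$ coefficients. Put $p_t=\nabla f(T-t,Z_t)$ and*
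$$\boldsymbol\pi^f_t=\frac1{1-\gamma}K(\mu-\delta Z_t+\Sigma p_t).$$
*There is an equivalent probability $\hat{\mathbb P}$, with Brownian motion $\hat B$, under which $dZ_t=\nabla_pH_\mu(Z_t,p_t)dt+\Psi d\hat B_t$ and every admissible $\boldsymbol\pi$ satisfies*
$$\mathbb E\big[(W_T/w)^\gamma\big]=e^{f(T,z)}\,\hat{\mathbb E}\big[e^{-f(0,Z_T)}\mathcal E_T^\gamma\big].\tag{2.9}$$
*Here $\mathcal E$ is the stochastic exponential of $\int\xi^\top d\hat B$, with $\xi=\Psi_1^\top(\boldsymbol\pi-\boldsymbol\pi^f)$. If $f(0,\cdot)=0$, then $\boldsymbol\pi^f$ is optimal and $u(T,w,z)=\gamma^{-1}w^\gamma e^{f(T,z)}$.*

*Proof.* The process $h=\gamma\Psi_1^\top\boldsymbol\pi^f+\Psi^\top p$ is affine in the Gaussian process $Z$, with bounded coefficients. Novikov's condition therefore holds on all sufficiently short intervals, so the stochastic exponential of $\int h^\top dB$ is a martingale. Let it define $\hat{\mathbb P}$, and put $d\hat B=dB-h\,dt$. The new drift of $Z$ is $-\delta Z+\Psi h=\nabla_pH_\mu$. Itô's formula, (2.4) and completion of the square give
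$$\begin{aligned}d\big(\gamma\ln W_t+f(T-t,Z_t)\big)&=(h+\gamma\xi)^\top dB-\tfrac12|h+\gamma\xi|^2dt-\tfrac12\gamma(1-\gamma)|\xi|^2dt\\&=h^\top dB-\tfrac12|h|^2dt+\gamma\,d\ln\mathcal E_t .\end{aligned}$$
This proves (2.9). Since $\hat{\mathbb E}\mathcal E_T\le1$, Jensen's inequality gives $\hat{\mathbb E}[\mathcal E_T^\gamma/\gamma]\le1/\gamma$, with equality when $\xi=0$. ∎

### 2.3 Stability Analysis

Put $\mathcal T(\omega)=i\omega(\delta+i\omega I)^{-1}\Psi$. Up to normalisation, the spectral density of stock returns is
$$\Theta(\omega)=\beta\Sigma_0\beta^\top+\mathcal T(\omega)\mathcal T(\omega)^* .$$
Define $\gamma_+$ by
$$\frac1{\gamma_+}=\sup_{\omega\in\mathbb R}\lambda_{\max}\big(\Gamma\Theta(\omega)\Gamma^\top\big).\tag{2.10}$$
The function $\Theta$ is bounded and tends to $\Sigma_1$ at infinity, so $0<\gamma_+\le1$. We call a matrix *positive stable* if all its eigenvalues have positive real part.

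**Theorem 2.1.** *The following hold for both the unconstrained and the market-neutral problem.*

*(i) Suppose that $\gamma<\gamma_+$, or that $\gamma=\gamma_+<1$ and the spreads are non-degenerate. Then (2.8) has a solution for all $\tau\ge0$. As $\tau\to\infty$, the matrix $X(\tau)$ converges monotonically to a root $\bar X$ of $\mathcal R$, the vector $b(\tau)$ converges to $-G\mu$, and*
$$\frac{f(\tau,z)}{\gamma\tau}\longrightarrow\Lambda:=r+\frac{\mu^\top G\mu+\operatorname{tr}(\Sigma\bar X)}{2\gamma}.$$
*Thus $\Lambda$ is the growth rate of the certainty equivalent. If $\gamma<0$, then $\bar X\le0$, and $\bar X$ is the unique symmetric root for which $A(\bar X)$ is positive stable.*

*(ii) If $\gamma_+<\gamma<1$, then $X$ explodes at a finite time $\tau^*$. For some $z$, the value $u(T,w,z)$ is $+\infty$ for all $T\ge\tau^*$.*

*Proof. Step 1: a deterministic problem.* For $\dot z=-\delta z+\Psi v$ started at $z_0$, let
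$$\mathcal I_\tau(z_0,v)=\int_0^\tau\big(\dot z^\top G\dot z-|v|^2\big)dt .$$
Suppose $X$ exists on $[0,\tau]$. Differentiating $z_t^\top X(\tau-t)z_t$ and using (2.5) gives
$$z_0^\top X(\tau)z_0=\max_{v\in L^2}\mathcal I_\tau(z_0,v),\tag{2.11}$$
and the optimal path solves $\dot z=-A(X(\tau-t))z$. Let $\Xi'=-\Xi A(X)$ with $\Xi(0)=I$. Then $\Xi(\tau-t)z_t$ is constant along the optimal path, which therefore ends at $\Xi(\tau)z_0$. By (2.7), $X''=-A(X)^\top X'-X'A(X)$. Hence
$$X'=q\,\Xi^\top\delta K\delta\,\Xi,\qquad c=\Xi^\top G\mu .\tag{2.12}$$
So $X$ is monotone. If it is bounded, it exists for all time and converges to a root of $\mathcal R$. By (2.8), the limits in (i) follow once we show that $X$ is bounded and $c\to0$.

*Step 2: $\gamma<0$.* Here $G\le0$, so (2.11) gives $0\ge z_0^\top X(\tau)z_0\ge\mathcal I_\infty(z_0,0)>-\infty$. Thus $\bar X$ exists. Write $N=-\bar X$, $A=A(\bar X)$ and $D=D(\bar X)$. By (2.6),
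$$NA+A^\top N=D^\top D-A^\top GA .\tag{2.13}$$
Suppose $A\zeta=\lambda\zeta$ with $\zeta\ne0$ and $\operatorname{Re}\lambda\le0$. Then (2.13) forces $D\zeta=0$, so $\delta\zeta=\lambda\zeta$, which is impossible. Hence $A$ is positive stable. Since $A(X(\tau))\to A$, it follows that $c\to0$. Uniqueness follows from (2.7), because the map $Y\mapsto A_1^\top Y+YA_2$ is invertible when $A_1$ and $A_2$ are positive stable.

*Step 3: the frequency condition.* Let $0<\gamma<1$. By (2.2), each of the inequalities $\gamma\Gamma\Theta\Gamma^\top\le I$ and $\mathcal T^*G\mathcal T\le I$ says that
$$\sqrt\gamma\,(I-\gamma\Gamma\beta\Sigma_0\beta^\top\Gamma^\top)^{-1/2}\,\Gamma\mathcal T$$
is a contraction. When $z_0=0$, the map $v\mapsto G^{1/2}\dot z$ has transfer function $G^{1/2}\mathcal T$. Its norm on $L^2(0,\infty)$ is therefore $\sup_\omega\|G^{1/2}\mathcal T(\omega)\|$. Extending a control by zero in one direction, and letting $\tau\to\infty$ in the other, we obtain
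$$\gamma\le\gamma_+\iff\mathcal I_\tau(0,v)\le0\ \text{ for all }\tau\text{ and }v.\tag{2.14}$$

If $\gamma>\gamma_+$, then (2.11) with $z_0=0$ rules out a global solution. As $X$ is increasing, $z^\top X(\tau)z\to\infty$ for some $z$ as $\tau\uparrow\tau^*$. Since $a\ge0$, also $f(\tau,z)+f(\tau,-z)\to\infty$. The value is non-decreasing in the horizon, because the trader can switch to cash. This proves (ii).

*Step 4: boundedness for $\gamma>0$.* If $\gamma<\gamma_+$, choose $\gamma'\in(\gamma,\gamma_+)$ and put $\kappa=\gamma/\gamma'<1$. By (2.2), the matrix $G$ at $\gamma$ is at most $\kappa$ times the matrix $G$ at $\gamma'$. Split $z$ into its free and forced parts and apply (2.14) at $\gamma'$. This gives
$$\mathcal I_\tau(z_0,v)\le\Big(\mathcal I_\infty(z_0,0)^{1/2}+\sqrt\kappa\,\|v\|_{L^2}\Big)^2-\|v\|_{L^2}^2\le\frac{\mathcal I_\infty(z_0,0)}{1-\kappa}.$$
If $\gamma=\gamma_+$ and the spreads are non-degenerate, some $v_0$ steers $0$ to $z_0$ in unit time. Following it by $v$ and using (2.14) gives $\mathcal I_\tau(z_0,v)\le-\mathcal I_1(0,v_0)$. In both cases $X$ is bounded.

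*Step 5: convergence of $c$ for $\gamma>0$.* Concatenating optimal paths gives
$$X(\tau+1)\ge X(\tau)+\Xi(\tau)^\top X(1)\,\Xi(\tau),$$
so $\Xi^\top X(1)\Xi\to0$. If $X(1)z=0$, then $\mathcal I_1(z,0)=0$. Thus $G\delta e^{-\delta t}z=0$ on $[0,1]$, and for all $t$ by analyticity. Integrating over $(0,\infty)$ gives $Gz=0$. Consequently there is a constant $k_0$ with
$$0\le G\le k_0X(1)\le k_0\bar X .\tag{2.15}$$
Hence $G\Xi\to0$, and $c\to0$ by (2.12). ∎

**Remark 2.1.** The market-neutral result of Li and Papanicolaou assumes that $(I-P_\beta)\delta$ has rank $d$, where $P_\beta=\beta(\beta^\top\beta)^{-1}\beta^\top$. This matrix has rank $d-m$, so the condition as printed cannot hold when $m\ge1$. Their proof uses only that $(I-P_\beta)\delta\beta$ is injective, which still requires $d\ge2m$ and excludes equal speeds. Theorem 2.1 needs neither condition.

**Remark 2.2.** In the unconstrained problem, $\gamma_+=1$ means that $\mathcal T\mathcal T^*\le\Sigma$ for all $\omega$. This is equivalent to $\delta\Sigma\delta+i\omega(\Sigma\delta-\delta\Sigma)\ge0$ for all $\omega$, and hence to $\Sigma\delta=\delta\Sigma$. Two correlated spreads with different speeds therefore cause explosion for all $\gamma$ close to one.

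## 3 Steady-State Portfolios and Their Performance

In this section the hypotheses of Theorem 2.1(i) are in force. They hold automatically when $\gamma<0$. Write $A=A(\bar X)$, $D=D(\bar X)$ and $\psi(z)=\frac12z^\top\bar Xz-\mu^\top Gz$. The function $\bar f(\tau,z)=\gamma\Lambda\tau+\psi(z)$ solves (2.4). Its portfolio is the *steady-state portfolio*
$$\bar{\boldsymbol\pi}(z)=\frac1{1-\gamma}K\big(\mu-\delta z+\Sigma\nabla\psi(z)\big)=\frac1\gamma G(\mu-Az).$$

### 3.1 Criterion for Long-Run Optimality

For an admissible portfolio, let $\Lambda_T(\boldsymbol\pi)=(\gamma T)^{-1}\ln\mathbb E[(W_T/w)^\gamma]$. By Theorem 2.1, $\limsup_T\Lambda_T(\boldsymbol\pi)\le\Lambda$. We call $\boldsymbol\pi$ *long-run optimal* if $\Lambda_T(\boldsymbol\pi)\to\Lambda$.

For $\gamma<0$, put $N=-\bar X\ge0$, and define $V\ge0$ and $\varrho$ by
$$AV+VA^\top=\Sigma,\qquad\varrho=\lambda_{\max}(NV).\tag{3.1}$$

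**Proposition 3.1.** *The following hold for every initial spread $z$.*

*(a) If $\gamma>0$, or if $\gamma<0$ and $\varrho<1$, then $\bar{\boldsymbol\pi}$ is long-run optimal.*

*(b) If $\gamma<0$ and $\varrho\ge1$, then $\limsup_T\Lambda_T(\bar{\boldsymbol\pi})<\Lambda$. If $\varrho>1$, the expected utility of $\bar{\boldsymbol\pi}$ is $-\infty$ for all large $T$.*

*(c) If $\gamma<0$, $\varrho\ge1$ and the spreads are non-degenerate, then $\limsup_T\Lambda_T(\boldsymbol\pi)<\Lambda$ for every admissible portfolio of the form $\boldsymbol\pi(Z_t)$ with $\boldsymbol\pi$ Borel.*

*Proof.* Apply Lemma 2.2 to $\bar f$. By Lemma 2.1, $dZ=-AZ\,dt+\Psi d\hat B$ under $\hat{\mathbb P}$. The wealth of $\bar{\boldsymbol\pi}$ satisfies
$$\mathbb E[(W_T/w)^\gamma]=e^{\gamma\Lambda T+\psi(z)}\,\hat{\mathbb E}e^{-\psi(Z_T)}.$$

Let $\gamma>0$. By (2.15), $\psi$ is bounded below, so $\hat{\mathbb E}e^{-\psi(Z_T)}$ is bounded above. Use (2.9) with $\bar f$ and with the portfolio that is optimal for horizon $T$. Hölder's inequality gives, for a constant $k_1$,
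$$e^{f(T,z)-\bar f(T,z)}\le\big(\hat{\mathbb E}e^{-\psi(Z_T)/(1-\gamma)}\big)^{1-\gamma}\le k_1\big(\hat{\mathbb E}e^{-\psi(Z_T)}\big)^{1-\gamma}.$$
The left side is $e^{o(T)}$, so $\bar{\boldsymbol\pi}$ is long-run optimal.

Let $\gamma<0$. Under $\hat{\mathbb P}$, the vector $Z_T$ is Gaussian with mean $\zeta_T=e^{-AT}z$ and covariance $V_T=V-e^{-AT}Ve^{-A^\top T}$. Put $\Upsilon_T=V_T^{1/2}NV_T^{1/2}$ and $g_T=V_T^{1/2}\nabla\psi(\zeta_T)$. The largest eigenvalue $\varrho_T$ of $\Upsilon_T$ increases to $\varrho$ exponentially fast. If $\varrho_T\ge1$, then $\hat{\mathbb E}e^{-\psi(Z_T)}=\infty$. Otherwise
$$\hat{\mathbb E}e^{-\psi(Z_T)}=\det(I-\Upsilon_T)^{-1/2}\exp\Big(-\psi(\zeta_T)+\tfrac12g_T^\top(I-\Upsilon_T)^{-1}g_T\Big).$$
For $\varrho<1$ this has a finite positive limit. For $\varrho=1$ it is at least $e^{-\psi(\zeta_T)}(1-\varrho_T)^{-1/2}$, which grows at least exponentially. This proves (a) and (b).

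In (c), $Z_t$ has a density for $t>0$. If $\boldsymbol\pi=\bar{\boldsymbol\pi}$ almost everywhere, the wealth processes agree and (b) applies. Suppose otherwise. Jensen's inequality in (2.9) gives
$$\ln\mathbb E[(W_T/w)^\gamma]\ge\gamma\Lambda T+O(1)+|\gamma|\,\hat{\mathbb E}[-\ln\mathcal E_T].$$
Let $\sigma_j$ be the first time at which $\int_0^t|\xi|^2ds$ reaches $j$, capped at $T$. Since $\hat{\mathbb E}[\mathcal E_T/\mathcal E_{\sigma_j}]\le1$,
$$\hat{\mathbb E}[-\ln\mathcal E_T]\ge\hat{\mathbb E}[-\ln\mathcal E_{\sigma_j}]=\tfrac12\hat{\mathbb E}\int_0^{\sigma_j}|\xi_t|^2dt\ \uparrow\ \tfrac12\int_0^T\hat{\mathbb E}|\xi_t|^2dt .$$
The pair $(A,\Psi)$ is controllable because $A=\delta-\Psi D$. Hence $V>0$, and the density of $Z_t$ converges pointwise to a positive density. Fatou's lemma gives $\liminf_t\hat{\mathbb E}|\xi_t|^2>0$. Dividing by $\gamma T<0$ proves (c). ∎

**Remark 3.1.** For fixed $\gamma<0$, the number $\varrho$ depends on the model only through $(\delta,\Sigma,K)$, and it does so continuously. Indeed, by (2.7) the derivative of $\mathcal R$ at $\bar X$ is invertible. The implicit function theorem gives a nearby root for nearby parameters, and its matrix $A$ remains positive stable. By the uniqueness in Theorem 2.1, this root is the new $\bar X$.

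### 3.2 Lower Bound for All Models

For the rest of the article, let
$$n=d-m\ge1,\qquad\gamma=-\tan^2\phi,\qquad0<\phi<\pi/2 .$$
Choose $E$ with $E^\top E=-G$, and put
$$\Phi_0=\begin{pmatrix}I\\E\Psi\end{pmatrix},\qquad J=\begin{pmatrix}D\\-EA\end{pmatrix}.$$
Equation (2.13) and the definition of $D$ become
$$NA+A^\top N=J^\top J,\qquad\Phi_0^\top J=-\Psi^\top N.\tag{3.2}$$

The next lemma removes the lower block of $\Phi_0$ by at most $d$ reflections, whose effects are controlled by $\varrho$. We then show that these reflections must turn $n$ directions through an angle of at least $\phi$ each.

**Lemma 3.1.** *Suppose $\Sigma>0$. There are $s\le d$ and vectors $x_1,\dots,x_s$ with $|x_k|^2=2$ such that the matrices $\Phi_k=(I-x_kx_k^\top)\Phi_{k-1}$ satisfy $\|\Phi_k-\Phi_{k-1}\|\le2\sqrt\varrho$, and the lower block of $\Phi_s$ is zero.*

*Proof.* If $Nz=0$, the first identity in (3.2) gives $Jz=0$ and then $NAz=0$. If $Jz=0$, the second gives $Nz=0$, because $\Sigma>0$. So $\ker N=\ker J$, and this space is invariant under $A$.

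Let $s=\operatorname{rank}N$ and write $N=\Pi^\top\Pi$ with $\Pi\in\mathbb R^{s\times d}$. After multiplying $\Pi$ by an orthogonal matrix, we may assume that $\Delta=\Pi V\Pi^\top$ is diagonal. Its entries $\lambda_k$ lie in $[0,\varrho]$. By the first paragraph, $\Pi A=\tilde A\Pi$ and $J=\tilde J\Pi$ for some $\tilde A$ and some injective $\tilde J$. With $\tilde\Psi=\Pi\Psi$, equations (3.1) and (3.2) give
$$\tilde A+\tilde A^\top=\tilde J^\top\tilde J>0,\qquad\tilde A\Delta+\Delta\tilde A^\top=\tilde\Psi\tilde\Psi^\top,\qquad\tilde J^\top\Phi_0=-\tilde\Psi .$$

The leading principal minors of $\tilde A$ are therefore positive. Hence $\tilde A=L^{-1}U^{-1}$, where $L$ is lower triangular, $U$ is upper triangular, and both have the same positive diagonal. The matrix $M=U^\top L^{-1}$ is lower triangular with unit diagonal. Let $x_k$ be the columns of $\mathsf X=\tilde JU$, and let $y_k^\top$ be the rows of $\mathsf Y=L\tilde\Psi$. The three identities become
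$$\mathsf X^\top\mathsf X=M+M^\top,\qquad\mathsf Y\mathsf Y^\top=U^{-1}\Delta L^\top+L\Delta U^{-\top},\qquad\mathsf X^\top\Phi_0=-M\mathsf Y .$$

The first gives $|x_k|^2=2$, and $M_{kj}=x_k^\top x_j$ for $j<k$. The second gives $|y_k|^2=2\lambda_k$. Define $\Phi_k=\Phi_0+\sum_{j\le k}x_jy_j^\top$. Row $k$ of the third identity says that $y_k^\top=-x_k^\top\Phi_{k-1}$. Thus $\Phi_k=(I-x_kx_k^\top)\Phi_{k-1}$ and $\|\Phi_k-\Phi_{k-1}\|=2\sqrt{\lambda_k}$. Finally,
$$\Phi_s=\Phi_0+\tilde J\tilde A^{-1}\tilde\Psi=\Phi_0+JA^{-1}\Psi,$$
whose lower block is $E\Psi-E\Psi=0$. ∎

If $Y$ and $Y'$ each have $n$ orthonormal columns, the *principal angles* between their ranges are the arccosines of the singular values of $Y^\top Y'$. We use the theorem of Qiu, Zhang and Li (2005) that the sum of these angles is a metric on the $n$-dimensional subspaces of a Euclidean space.

**Proposition 3.2.** *In both problems, every model with $d$ stocks and $m<d$ factors satisfies*
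$$\varrho\ \ge\ \varrho_*:=\frac{\sin^2\big(n\phi/(2d)\big)}{\cos^2\phi}.$$

*Proof.* We may assume $\Sigma>0$. Otherwise replace $\Sigma$ by $\Sigma+\varepsilon I$, keep $\beta$ and $\Sigma_0$ fixed, and use Remark 3.1. We may also assume $\sqrt\varrho\cos\phi\le1$, since the claim is trivial if not.

Let the $n$ rows of $\Gamma_0$ lie in $\ker\beta^\top\subset\mathcal P$ and satisfy $\Gamma_0\Sigma_1\Gamma_0^\top=I$. Put $\Omega=\Psi^\top\Gamma_0^\top$. By (2.1), $\Psi\Omega=\Sigma_1\Gamma_0^\top$. Hence $\Omega^\top\Omega=I$ and $\Psi^\top K\Psi\Omega=\Omega$. By (2.3),
$$\Phi_0^\top\Phi_0\Omega=(I+q\Psi^\top K\Psi)^{-1}\Omega=(1-\gamma)\Omega=\Omega/\cos^2\phi .$$
Since each $I-x_kx_k^\top$ is orthogonal, every matrix $Y_k=\cos\phi\,\Phi_k\Omega$ has orthonormal columns.

The upper block of $Y_0$ is $\cos\phi\,\Omega$, and the lower block of $Y_s$ is zero. So $\|Y_0^\top Y_s\|\le\cos\phi$, and all $n$ principal angles between their ranges are at least $\phi$.

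On the other hand, $Y_k-Y_{k-1}$ has rank at most one and norm at most $2\sqrt\varrho\cos\phi$. So $Y_k$ and $Y_{k-1}$ agree on $e^\perp$ for some unit vector $e$. At most one principal angle between their ranges is non-zero. It is at most the angle between the unit vectors $Y_{k-1}e$ and $Y_ke$, which is at most $2\arcsin(\sqrt\varrho\cos\phi)$. The triangle inequality now gives
$$n\phi\le2d\arcsin(\sqrt\varrho\cos\phi),$$
which is the claim. ∎

### 3.3 Extremal Models

We now reverse the argument and build a model from a sequence of reflections. Each reflection is assigned its own time scale.

**Proposition 3.3.** *Let $Q_0=\tan\phi\,I_n,\ Q_1,\dots,Q_d=0$ be real symmetric matrices such that each $Q_k-Q_{k-1}$ has rank one. Put*
$$\alpha_k=\operatorname{tr}\arctan Q_{k-1}-\operatorname{tr}\arctan Q_k .$$
*For each of the two problems, there are models with $d$ stocks, $m$ factors, $\Sigma>0$ and $\operatorname{rank}\beta=m$, in which $\varrho$ is arbitrarily close to $\max_k\sin^2(\alpha_k/2)/\cos^2\phi$.*

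*Proof. Step 1: the reflections.* We construct matrices $Y_k=\binom{P_k}{Q_kP_k}$ with orthonormal columns and $\det P_k>0$, starting from $P_0=\cos\phi\,I$. The graphs of $Q_{k-1}$ and $Q_k$ meet in a subspace of dimension $n-1$, which equals $Y_{k-1}e^\perp$ for some unit vector $e$. Let $Y_k=Y_{k-1}$ on $e^\perp$. Let $Y_ke$ be a unit normal to this subspace within the graph of $Q_k$, with the sign that makes $\det P_k>0$. Then $Y_k=(I-x_kx_k^\top)Y_{k-1}$, where $x_k$ is parallel to $Y_ke-Y_{k-1}e$ and $|x_k|^2=2$.

The matrix $U_k=(I+iQ_k)P_k$ is unitary, because $U_k^*U_k=Y_k^\top Y_k$. Its determinant is $\exp(i\operatorname{tr}\arctan Q_k)$. The unitary matrix $U_{k-1}^*U_k$ fixes $e^\perp$ pointwise, so it multiplies $e$ by its determinant $\exp(-i\alpha_k)$. Hence
$$\|Y_k-Y_{k-1}\|=|U_ke-U_{k-1}e|=2|\sin(\alpha_k/2)|.$$
Put $\Phi_k=Y_k/\cos\phi$ and $y_k=-\Phi_{k-1}^\top x_k$. Then
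$$\Phi_k=\Phi_0+\sum_{j\le k}x_jy_j^\top,\qquad\tfrac12|y_k|^2=\frac{\sin^2(\alpha_k/2)}{\cos^2\phi}.\tag{3.3}$$

*Step 2: a solution of (3.2).* Let $\mathsf X$ have columns $x_k$, with upper and lower $n\times d$ blocks $\mathsf X_1$ and $\mathsf X_2$. Let $\mathsf Y$ have rows $y_k^\top$. Let $M$ be the lower triangular matrix with unit diagonal such that $M+M^\top=\mathsf X^\top\mathsf X$. The definition of $y_k$ and (3.3) give $M\mathsf Y=-\mathsf X^\top\Phi_0$. For $\varepsilon>0$, define
$$\begin{gathered}N=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d),\qquad A=MN,\qquad D=\mathsf X_1N,\\ \Psi=M\mathsf Y,\qquad E=-\mathsf X_2M^{-1},\qquad\delta=A+\Psi D .\end{gathered}$$
The lower block of $\Phi_d$ vanishes, so $E\Psi=-\mathsf X_2\mathsf Y=\tan\phi\,I$. Therefore $\Phi_0=\binom I{E\Psi}$ and $J=\binom D{-EA}=\mathsf XN$. Both identities in (3.2) follow. The matrix $A$ is triangular with positive diagonal, so it is positive stable.

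*Step 3: the spectrum of $NV$.* Let $AV+VA^\top=\Psi\Psi^\top$ and $\mathsf W=NV$. Then
$$\mathsf WM^{-\top}+M^{-1}\mathsf W^\top=\mathsf Y\mathsf Y^\top,\qquad\mathsf W_{ij}=\varepsilon^{i-j}\,\mathsf W_{ji}\quad(i>j).$$
This is a square linear system for the entries $\mathsf W_{ij}$ with $i\le j$, and its coefficients are polynomials in $\varepsilon$. At $\varepsilon=0$ the matrix $\mathsf WM^{-\top}$ is upper triangular, so it is determined by its symmetric part. The system is therefore non-singular at $\varepsilon=0$, and there $\mathsf W_{kk}=|y_k|^2/2$. As $\varepsilon\to0$, the eigenvalues of $NV$ converge to the numbers $|y_k|^2/2$ in (3.3).

*Step 4: the speeds are real and positive.* We have $\delta=M(I+\mathsf Y\mathsf X_1)N$. By Sylvester's determinant identity and (3.3), the $k$th leading principal minor of $M(I+\mathsf Y\mathsf X_1)$ is $\nu_k=\det(P_k/\cos\phi)>0$, with $\nu_0=1$. Hence
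$$\det(\lambda I-\delta)=\sum_{j=0}^d(-1)^j\varepsilon^{j(j+1)/2}\big(\nu_j+O(\varepsilon)\big)\lambda^{d-j}.$$
Fix $1\le k\le d$, put $\lambda=\varepsilon^kx$, and divide by the lowest power of $\varepsilon$. The result converges to $\pm x^{d-k}(\nu_{k-1}x-\nu_k)$, which changes sign at $\nu_k/\nu_{k-1}$. For small $\varepsilon$, the matrix $\delta$ thus has $d$ distinct positive eigenvalues, of orders $\varepsilon,\dots,\varepsilon^d$.

Choose a real matrix $R$ such that $R\delta R^{-1}$ is diagonal, and replace
$$(\delta,A,\Psi,D,E,N,V)\quad\text{by}\quad(R\delta R^{-1},\ RAR^{-1},\ R\Psi,\ DR^{-1},\ ER^{-1},\ R^{-\top}NR^{-1},\ RVR^\top).$$
This preserves (3.2), the equation for $V$, the relations $\delta=A+\Psi D$ and $E\Psi=\tan\phi\,I$, and the spectrum of $NV$.

*Step 5: the model.* Put $\Gamma=E/\tan\phi$, so that $\Gamma\Psi=I_n$. Let the $m$ columns of $\beta$ be a basis of $\ker\Gamma$. Take $\Sigma=\Psi\Psi^\top$ and $\Sigma_0=tI$ with $t>0$. The matrix $[\Psi,\beta]$ is invertible, so $\Sigma_1>0$ and these data define a model.

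The rows of $\Gamma$ span $\ker\beta^\top$, and $\Gamma\Sigma_1\Gamma^\top=I$. In the market-neutral problem we therefore have $K=\Gamma^\top\Gamma$ and $G=\gamma K=-E^\top E$. The second identity in (3.2) reads $D=-\Psi^\top(N+GA)$, so $(I-\Sigma G)A=\delta+\Sigma N$. By (2.3), $A=A(-N)$. The first identity in (3.2) then gives $\mathcal R(-N)=0$ by (2.6), which involves $\Psi$ only through $\Sigma$. Theorem 2.1 shows that $\bar X=-N$, and Step 3 gives the required value of $\varrho$.

For the unconstrained problem, write $[\Psi,\beta]^{-1}=\binom\Gamma{\Gamma_1}$. Then
$$\Sigma_1^{-1}=\Gamma^\top\Gamma+t^{-1}\Gamma_1^\top\Gamma_1\longrightarrow\Gamma^\top\Gamma\qquad(t\to\infty).$$
By Remark 3.1, its value of $\varrho$ converges to the market-neutral one. Finally, in either problem, adding a small multiple of $I$ to $\Sigma$ makes it positive definite and changes $\varrho$ as little as we wish. ∎

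### 3.4 Risk-Aversion Threshold

We need the converse of the interlacing theorem (Horn and Johnson 2013, Section 4.3). It states that if a real symmetric matrix $Q$ has eigenvalues $\lambda_j$, and $\lambda_1'\ge\lambda_1\ge\dots\ge\lambda_n'\ge\lambda_n$, then $Q+xx^\top$ has eigenvalues $\lambda_j'$ for some real vector $x$.

**Theorem 3.1.** *Fix $d>m\ge0$, an exponent $\gamma=-\tan^2\phi<0$, and either the unconstrained or the market-neutral problem. Over all models with $d$ stocks and $m$ factors,*
$$\inf\varrho=(1-\gamma)\sin^2\Big(\frac{d-m}{2d}\arctan\sqrt{-\gamma}\Big).\tag{3.4}$$
*With $\gamma_-=\gamma_-(d,m)$ as in (1.1), the following hold.*

*(i) If $\gamma\le\gamma_-$, then $\bar{\boldsymbol\pi}$ is not long-run optimal in any model. If the spreads are non-degenerate, no admissible portfolio of the form $\boldsymbol\pi(Z_t)$ is long-run optimal. If $\gamma<\gamma_-$, then in every model $\bar{\boldsymbol\pi}$ has expected utility $-\infty$ for all large $T$.*

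*(ii) If $\gamma_-<\gamma<0$, there is a model with $\Sigma>0$ and $\operatorname{rank}\beta=m$ in which $\bar{\boldsymbol\pi}$ is long-run optimal.*

*(iii) If $m\ge2$, then for every $\gamma<0$ there is a model with $\Sigma>0$ and $\operatorname{rank}\beta=m$ in which $\bar{\boldsymbol\pi}$ has expected utility $-\infty$ for all large $T$.*

*Proof.* The right side of (3.4) is $\varrho_*$, so Proposition 3.2 gives one inequality. For the other, put $\alpha=n\phi/d\le\phi$ and
$$t_{k,j}=\min\Big\{\phi,\ \big((d-k)\alpha-(j-1)\phi\big)^+\Big\},\qquad0\le k\le d,\quad1\le j\le n .$$
Then $t_{0,j}=\phi$, $t_{d,j}=0$ and $\sum_jt_{k,j}=(d-k)\alpha$. Since $\alpha\le\phi$, we have $t_{k-1,j}\ge t_{k,j}\ge t_{k-1,j+1}$ whenever the indices are in range. Start from $Q_d=0$ and apply the converse interlacing theorem $d$ times. This gives matrices $Q_k$ with eigenvalues $\tan t_{k,j}$ and rank-one differences. Here $Q_0=\tan\phi\,I$, and every $\alpha_k$ equals $\alpha$. Proposition 3.3 proves (3.4).

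Next,
$$\varrho_*\ge1\iff\frac{n\phi}{2d}\ge\frac\pi2-\phi\iff\phi\ge\frac{\pi d}{3d-m}\iff\gamma\le\gamma_-,$$
and the same holds with strict inequalities. Parts (i) and (ii) now follow from Propositions 3.1 to 3.3.

For (iii), take diagonal matrices $Q_k$. Use $n-1$ steps to set the last $n-1$ diagonal entries to zero. Use the other $m+1\ge3$ steps to move the first entry from $\tan\phi$ to $0$, including one step from $t$ to $-t$. That step has $\alpha_k=2\arctan t$, which tends to $\pi$ as $t\to\infty$. Since $1/\cos^2\phi>1$, Proposition 3.3 gives a model with $\varrho>1$, and Proposition 3.1(b) applies. ∎

### 3.5 Numerical Examples

Table 3.1 evaluates the threshold for six factors.

| $d$ | 7 | 8 | 9 | 10 | 12 | 15 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\gamma_-(d,6)$ | $-90.52$ | $-32.16$ | $-19.20$ | $-13.93$ | $-9.47$ | $-6.95$ | $-3$ |

*Table 3.1: The threshold (1.1) for $m=6$.*

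The value $\gamma=-70$ is below the threshold for all $d\ge8$, and $\gamma=-100$ is below it for all $d\ge7$. In these cases no estimate of the speeds, loadings or covariances makes the steady-state portfolio long-run optimal.

The failure can occur quickly. Consider the market-neutral problem with $\delta=\kappa I$, and put $\ell=\sqrt{1-\gamma}$. Here $K\Sigma K=K$. Substitution in (2.6) shows that $-\kappa(\ell-1)K$ is a root of $\mathcal R$. Its matrix $A$ has eigenvalues in $\{\kappa,\kappa/\ell\}$, so this root is $\bar X$. Since $\Gamma A=(\kappa/\ell)\Gamma$, the proof of Proposition 3.1 shows that expected utility is $-\infty$ exactly when
$$\varrho_T=\tfrac12\ell(\ell-1)\big(1-e^{-2\kappa T/\ell}\big)\ge1 .$$
For $\gamma=-70$ this first happens at $T\approx0.137/\kappa$. With a mean-reversion time of seven trading days, which is within the range reported by Li and Papanicolaou, that is about one day.

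These statements concern expected utility in the continuous-time model, which is driven by rare large losses. They do not contradict the realised returns of a backtest.

## 4 Conclusion

The long-term behaviour of this model is governed by two thresholds. The upper one, $\gamma_+$, separates stability of the HJB solution from explosion, without any rank condition. At $\gamma_+$ itself we have proved stability for non-degenerate spreads. The lower one, $\gamma_-(d,m)$, applies when there are more stocks than factors and depends only on their numbers. It is the exact point at which long-run optimality of the steady-state portfolio becomes impossible in every model. Between $\gamma_-$ and zero, the test $\varrho<1$ decides the matter and costs one Lyapunov equation beyond the Riccati equation. When the test fails, the horizon-dependent portfolio of Lemma 2.2 remains optimal, but it cannot be replaced by its limit.
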